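\documentclass[10pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\logistic}{logistic}
\newcommand\bias{\mathit{bias}}

\title{A Short Proof of the Limitation of Capsule Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The layers of a capsule network are connected by an iterative routing
algorithm. Peer, Stabinger and Rodr\'iguez-S\'anchez proved that with
\emph{routing-by-agreement} or \emph{EM-routing}, an input $x$ and its
negation $-x$ always receive the same activations, which rules out universal
approximation. We give a much shorter proof. By the kernel trick, the
activations of the whole network can be computed from the matrix $xx^\top$
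alone, and this matrix is the same for $x$ and $-x$. One argument covers
both algorithms, any depth and any number of routing iterations.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:introduction}
A capsule \citep{hinton2011} describes an object by a \emph{pose}, which is
a vector or a matrix, and by an \emph{activation}, which measures whether the
object is present. Each lower-level capsule votes for the poses of the
upper-level capsules, and a routing algorithm decides how much each vote
counts. The two standard choices are \emph{routing-by-agreement (RBA)} by
\citet{sabour2017} and \emph{EM-routing} by \citet{hinton2018}.

\citet{peer2019} discovered that neither algorithm can tell an input from its
negation. Their proof runs the network on both inputs and compares the two
runs variable by variable. Poses depend on routing coefficients, and routing
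coefficients depend on poses. They therefore first prove a chain of lemmas
assuming that the coefficients agree, then remove this assumption by
induction on the routing iterations, and finally recurse over the layers.
This is done once for each algorithm and takes eleven lemmas.

We ask instead what one needs to know about the input $x$ in order to compute
the activations. Every pose component is a linear combination of the entries
of $x$, so we can store its coefficients and leave it unevaluated. The
algorithms only ever need the value of a \emph{product} of two such
combinations, and for this it is enough to know $xx^\top$. There is then
just one computation to consider, and the sign of $x$ is never given to it.

This paper contributes:
\begin{itemize}
  \item A proof of both limitation theorems of \citet{peer2019}, at full
  strength, from a single lemma with a proof of a few lines. No property of
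  the softmax, the cost, the logistic function or the Gaussian normalization
  has to be checked.
  \item Two short observations on when a bias term removes the limitation.
\end{itemize}

Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:proof}
contains the complete proof. Sections~\ref{sec:bias} and~\ref{sec:sign},
which the proof does not need, treat bias terms and the classification of
signs. Section~\ref{sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}\label{sec:related}
The two theorems, the bias terms and the sign problem are due to
\citet{peer2019}, whose proof is the only earlier one that we know. Like ours,
it rests in the end on the linearity of the votes and the quadratic form of
the agreement. \citet{lenssen2018} had earlier proved equivariance of poses
and invariance of activations for a different routing algorithm with
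group-valued poses, also by induction on the routing iterations. Storing
vectors by their coefficients and reading products from a Gram matrix is the
classical kernel trick, as used for example by \citet{schoelkopf1998}.
Closest to our method, \citet{shen2018} use this trick to speed up RBA inside
a $1\times1$ convolutional layer. We apply it to the individual input entries
and to the entire network, which covers arbitrary transformation matrices and
EM-routing and turns it into a proof of the limitation. \citet{villar2021}
use invariant theory to write functions that are known to be orthogonally
invariant or equivariant in terms of a Gram matrix. We go in the easy converse
direction and read this form off the algorithms. No result of these papers is
assumed below.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limitation of capsule networks}\label{sec:proof}
We name three kinds of steps, show that they can be executed from $xx^\top$,
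and observe that both algorithms consist of these steps.

\subsection{Notation}
As in the theorems of \citet{peer2019}, a capsule network is a finite stack
of capsule layers, each of which passes its output to the next. The depth, the
numbers and dimensions of the capsules, all parameters and the number $r\ge1$
of routing iterations in each layer are arbitrary but fixed. The index $i$
runs over lower-level capsules, $j$ and $l$ over upper-level capsules, and $h$
over components. The column vector $x\in\mathbb R^n$ lists all components of
all input poses of the first layer. For EM-routing the input also contains
activations, which stay fixed when the poses are negated.

The entries of $x$ and of all variables printed in bold are called \emph{pose
components}. All other numbers, including the parameters and the input
activations, are called \emph{scalars}. The three kinds of steps are:
\begin{itemize}
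  \item[(L)] form a pose component as a \emph{linear combination} of pose
  components, with scalars as coefficients;
  \item[(P)] form a scalar as the \emph{product} of two pose components;
  \item[(S)] form a scalar as any fixed function of \emph{scalars}.
\end{itemize}

\subsection{Computing without the input}
\begin{lemma}\label{lm:gram}
In any fixed finite sequence of steps (L), (P) and (S), each scalar is a
function of $G=xx^\top$, and each pose component equals $\alpha^\top x$ for a
vector $\alpha$ that is a function of $G$. Hence replacing $x$ by $-x$
preserves all scalars and negates all pose components.
\end{lemma}
\begin{proof}
We execute the steps knowing only $G$. We store each scalar by its value and
each pose component $\alpha^\top x$ by its coefficient vector $\alpha$,
starting with the unit vectors for the entries of $x$. Steps (S) are executed
as they are. For the other two, the part in brackets is what we store:
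\begin{align*}
  \textstyle\sum_k \gamma_k\,(\alpha_k^\top x)
    &= \textstyle\big[\sum_k \gamma_k\alpha_k\big]^\top x
    && \text{Step (L)}\\
  (\alpha_1^\top x)(\alpha_2^\top x)
    &= \big[\alpha_1^\top G\,\alpha_2\big]
    && \text{Step (P)}
\end{align*}
Both brackets involve only $G$ and data that is already stored. The last claim
follows because $(-x)(-x)^\top=G$.
\end{proof}

A step (S) may be undefined, for example if it divides by zero. Whether the
execution above stops at such a step also depends only on $G$. The computation
is therefore defined for $x$ exactly when it is defined for $-x$.

\subsection{Routing-by-agreement}
Algorithm~\ref{algo:rba} shows one RBA layer. Each line is marked with its
kind of step, where a line marked (L) or (P) may also contain arithmetic on
scalars, which is (S). Line~\ref{line:squash} is the usual squashing function
$\frac{\|\bm s\|^2}{1+\|\bm s\|^2}\frac{\bm s}{\|\bm s\|}$, extended by $0$
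at $\bm s=0$.

\begin{algorithm}[ht]
\caption{An RBA layer \citep{sabour2017} with inputs $\bm u_i$ and
transformation matrices $W_{ij}$. Each line is executed for all values of its
free indices.}\label{algo:rba}
\begin{algorithmic}[1]
  \State $\hat{\bm u}_{j|i}\gets W_{ij}\bm u_i$ \Comment{(L)}
  \State $b_{ij}\gets0$ \Comment{(S)}
  \For{$r$ iterations}
    \State $c_{ij}\gets\exp(b_{ij})/\sum_l\exp(b_{il})$ \Comment{(S)}
    \State $\bm s_j\gets\sum_i c_{ij}\hat{\bm u}_{j|i}$ \Comment{(L)}
    \State $q_j\gets\sum_h \bm s_j^h\,\bm s_j^h$ \Comment{(P)}
    \State $\bm v_j\gets\frac{\sqrt{q_j}}{1+q_j}\,\bm s_j$
      \label{line:squash} \Comment{(L)}
    \State $b_{ij}\gets b_{ij}+\sum_h\bm v_j^h\,\hat{\bm u}_{j|i}^h$
      \Comment{(P)}
  \EndFor
  \State \Return poses $\bm v_j$ and activations $\|\bm v_j\|=q_j/(1+q_j)$
    \Comment{(S)}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Peer et al.]\label{thm:rba}
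In every RBA network, the inputs $(\bm u_i)_i$ and $(-\bm u_i)_i$ produce equal
activations and opposite poses in every layer. In particular, they are assigned
the same class.
\end{theorem}
\begin{proof}
Written out over all layers and iterations, the network is a fixed sequence of
steps (L), (P) and (S), and the activations are scalars. Apply
Lemma~\ref{lm:gram}.
\end{proof}

\subsection{EM-routing}
Algorithm~\ref{algo:em} shows one EM layer. We have only given names to the
total weight $\rho_j$, the residual $\bm\delta_{ij}$ and its squared entries
$d_{ij}^h$. Line~\ref{line:square} is then the one place where poses enter a
scalar.

\begin{algorithm}[ht]
\caption{An EM layer \citep{hinton2018} with input poses $\bm M_i$, input
activations $a_i$ and parameters $W_{ij},\beta_a,\beta_u,\lambda$. There are
$J$ upper-level capsules. Each line is executed for all values of its free
indices.}\label{algo:em}
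\begin{algorithmic}[1]
  \State $\bm V_{ij}\gets\bm M_iW_{ij}$ \Comment{(L)}
  \State $R_{ij}\gets1/J$ \Comment{(S)}
  \For{$r$ iterations}
    \State $R_{ij}\gets R_{ij}a_i$, then $\rho_j\gets\sum_iR_{ij}$
      \Comment{(S)}
    \State $\bm\mu_j\gets\sum_i(R_{ij}/\rho_j)\,\bm V_{ij}$ \Comment{(L)}
    \State $\bm\delta_{ij}\gets\bm V_{ij}-\bm\mu_j$ \Comment{(L)}
    \State $d_{ij}^h\gets\bm\delta_{ij}^h\,\bm\delta_{ij}^h$
      \label{line:square} \Comment{(P)}
    \State $\sigma_j^h\gets\big(\sum_iR_{ij}d_{ij}^h/\rho_j\big)^{1/2}$
      \Comment{(S)}
    \State $a'_j\gets\logistic\big(\lambda\big(\beta_a
      -\rho_j\sum_h(\beta_u+\log\sigma_j^h)\big)\big)$ \Comment{(S)}
    \State $p_{ij}\gets\prod_h\big(2\pi(\sigma_j^h)^2\big)^{-1/2}
      \exp\big(-d_{ij}^h/(2(\sigma_j^h)^2)\big)$ \Comment{(S)}
    \State $R_{ij}\gets a'_jp_{ij}/\sum_la'_lp_{il}$ \Comment{(S)}
  \EndFor
  \State \Return poses $\bm\mu_j$ and activations $a'_j$
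\end{algorithmic}
\end{algorithm}

\begin{theorem}[Peer et al.]\label{thm:em}
In every EM network, the inputs $(\bm M_i,a_i)_i$ and $(-\bm M_i,a_i)_i$
produce equal activations and opposite poses in every layer. In particular,
they are assigned the same class.
\end{theorem}
\begin{proof}
This network, too, is a fixed sequence of steps (L), (P) and (S) whose
activations are scalars. Apply Lemma~\ref{lm:gram}.
\end{proof}

Thus \emph{neither family of networks is a universal approximator}. On
$[-1,1]^n$, the continuous target $f(x)=(1+x_1)/2$ has $f(x)=1$ and $f(-x)=0$
whenever $x_1=1$. An activation takes the same value at both points, so it
misses $f$ by at least $1/2$ at one of them.

The proofs apply unchanged with shared weights, with local receptive fields,
and with values of $\beta_a,\beta_u,\lambda$ that depend on the capsule or the
iteration. They also cover the variance offset and the rescaling of $\rho_j$
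in the cost proposed by \citet{gritzman2019}, since these are steps (S).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The effect of a bias on RBA and EM-routing}\label{sec:bias}
Adding a constant to a pose component is not one of our three steps. It becomes
a step (L) if we extend the input to $(x,1)$. The last column of the new matrix
$G$ is then $(x,1)$ itself, so the sign is available again. Whether a layer can
use it depends on where the bias is placed.

\subsection{Routing-by-agreement}
\citet{peer2019} use $\bm s_j=\sum_ic_{ij}\hat{\bm u}_{j|i}+\bias_j$. This bias
enters the product $q_j$ directly, and Section~\ref{sec:sign} shows that one
layer can then separate $x$ from $-x$.

\subsection{EM-routing}
Here they use $\bm V_{ij}=\bm M_iW_{ij}+\bias_j$. Since
$\sum_k R_{kj}/\rho_j=1$, the residual is
\begin{align*}
  \bm\delta_{ij}=\sum_k\frac{R_{kj}}{\rho_j}\,(\bm V_{ij}-\bm V_{kj}),
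\end{align*}
in which $\bias_j$ cancels. The scalars of the layer see the votes only through
the residuals. This bias therefore shifts the output pose $\bm\mu_j$ but leaves
the activations of its own layer unchanged. It can affect activations only in
later layers, and a network with a single EM layer keeps the limitation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Evaluation on the sign problem}\label{sec:sign}
\citet{peer2019} test the limitation by training networks to classify the sign
of a number $t\in[-1,1]$. The problem can also be evaluated exactly. Suppose
that the input poses are linear in $t$, that any input activations are fixed,
and that the class is a function of the output activations. Without a bias,
Theorems~\ref{thm:rba} and~\ref{thm:em} assign the same class to $t$ and $-t$.
For $t\neq0$, \emph{exactly one of the two is classified correctly}.

With a bias, take one RBA layer with the single input $t$, two one-dimensional
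output capsules, $W_{11}=-1$, $W_{12}=1$ and $\bias_1=\bias_2=1$. In every
iteration the coefficients $c_{11},c_{12}$ are positive and sum to one, so
\begin{align*}
  \bm s_1=1-c_{11}t>0,\qquad \bm s_2=1+c_{12}t>0,\qquad \bm s_2-\bm s_1=t.
\end{align*}
The activation $s^2/(1+s^2)$ is strictly increasing for $s>0$. Hence the first
capsule wins for $t<0$ and the second for $t>0$, and \emph{every $t\ne0$ is
classified correctly}, for any number of routing iterations.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
RBA and EM-routing combine poses linearly and measure them only through products
of two components. The activations of a capsule network can therefore be
computed from $xx^\top$, which does not record the overall sign of $x$. This
one fact gives both limitation theorems of \citet{peer2019}, with no separate
treatment of routing coefficients, routing iterations or layers.

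%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
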